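# A short proof of the breakdown point formula for radius-trimmed estimators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Gervini's trimmed mean and covariance estimators, with coverage $\alpha\le 1/2$, trimming proportion $\beta\le 1/2$ and $\lceil\alpha n\rceil\ge3$, have breakdown point $\min(\lceil\alpha n\rceil,\lfloor\beta n\rfloor+2)/n$. This note gives a short proof, valid for every sample when tied radii are ranked by index or all receive their lowest rank. The lower bound is a direct count. The upper bound uses a single two-point contamination, which breaks down both estimators at once. A perturbation of it covers every other treatment of ties, under a mild condition that holds whenever the interdistances are distinct. An example shows that some such condition is necessary.

*Key Words:* Breakdown point; Functional data; Interdistances; Tied ranks; Trimmed covariance.

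## 1 Introduction

Robust estimators that depend only on distances are attractive for functional data, because their definition does not involve the dimension. Gervini (2010, 2012) proposed to rank the observations by the radius each one needs to cover a fraction $\alpha$ of the sample, and to discard the fraction $\beta$ with the largest radii. His main theoretical result, Proposition 2 in both versions, is the exact finite-sample breakdown point of the resulting mean and covariance.

The proof in Gervini (2010) gets the lower bound by following a divergent sequence of contaminated samples and counting the radii that diverge with it. For the upper bound it analyzes two contaminations, a geometric progression and a point mass, according to which of $\alpha$ and $\beta$ is binding. The covariance is treated through an upper estimate of its norm, which gives only one of the two inequalities. In fact, the point mass need not break down the covariance. For $\alpha=\beta=1/2$ and distinct observations, no point outside the mass gets any weight, so the covariance estimate, if defined, is zero. (The 2012 version refers its proofs to a supplement, which we have not consulted.)

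Related arguments exist for estimators that select a single point. Hsu and Sabato (2016, sec. 3.2), developing an idea of Nemirovsky and Yudin (1983), bound the error of the observation with the smallest majority ball by the pigeonhole principle and the triangle inequality. Nienkötter et al. (2026) study the breakdown point of the minimizer of the radius, using a point mass for the upper bound. These results involve neither trimming nor scatter.

Our lower bound is the Hsu–Sabato argument, applied to all the retained observations. The counting behind it is also present in Gervini's proof. The new step is in the upper bound, where we place the outliers at two remote points *whose separation equals the smallest radius of an uncontaminated observation*. The estimators must then retain both an outlier and an uncontaminated point. This one construction replaces the two earlier ones and supplies the missing inequality for the covariance. No outside result is used.

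Section 2 fixes the notation, Section 3 states the breakdown point, and Section 4 deals with other rules for ties. The proofs of the propositions are collected in the Appendix.

## 2 Trimmed estimators: definitions and ranks

Let $X_1,\ldots,X_n$ belong to a real Hilbert space $\mathcal H\neq\{0\}$. Sample points are always counted with multiplicity. Put $h=\lceil\alpha n\rceil$. The radius $r_i$ is the $h$th smallest of the distances $\|X_i-X_j\|$, $j=1,\ldots,n$, and $r_{(1)}\le\cdots\le r_{(n)}$ are the ordered radii.

Let $g:[0,1]\to[0,\infty)$ be non-increasing, positive on $[0,1-\beta)$ and zero on $[1-\beta,1]$. With weights $p_i$ proportional to $g(\mathrm{rank}(r_i)/n)$ and adding up to one, the estimators are

$$\hat\mu=\sum_{i=1}^n p_iX_i,\qquad \widehat{\mathfrak C}=\sum_{i=1}^n p_i\,(X_i-\hat\mu)\otimes(X_i-\hat\mu).$$

The breakdown point $\varepsilon_n^*$ of either estimator at a given sample is $k/n$, where $k$ is the least number of observations whose replacement can make its norm arbitrarily large (Donoho and Huber 1983). For $\widehat{\mathfrak C}$ one may use the operator, Hilbert–Schmidt or trace norm. We call the replacements *outliers* and the remaining observations *clean*.

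Radii can be tied, so the word "rank" needs a convention. A *ranking rule* is any assignment satisfying

$$1+\#\{j:r_j<r_i\}\ \le\ \mathrm{rank}(r_i)\ \le\ \#\{j:r_j\le r_i\}.$$

The two extremes are the *lowest* and the *highest* ranks. *Ordinal* ranks break ties in favor of the smaller index.

Gervini's proposition does not specify a rule. Its proof discards exactly $\lfloor\beta n\rfloor+1$ observations even when radii are tied, as ordinal ranks do. His indicator formula for hard rejection corresponds instead to highest ranks. We treat both. Under some rules all the weights can vanish, though not under ordinal or lowest ranks. A contaminated sample of that kind yields no estimate and is not counted as breakdown.

Throughout we make Gervini's assumptions

$$\alpha\le 1/2,\qquad \lceil\alpha n\rceil\ge3,\qquad 0\le\beta\le 1/2. \tag{1}$$

Let $q=n-\lfloor\beta n\rfloor-1$, the largest integer strictly below $(1-\beta)n$. Since $h\le\lceil n/2\rceil\le q+1$, we have

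$$n\ge 2h-1,\qquad q\ge h-1\ge2. \tag{2}$$

We need only two properties of the weights, both immediate for any ranking rule:

$$p_i>0\ \Rightarrow\ r_i\le r_{(q)},\qquad\quad \mathrm{rank}(r_i)\le q\ \Rightarrow\ p_i\ge c:=\frac{g(q/n)}{n\,g(0)}>0. \tag{3}$$

## 3 Finite-sample breakdown point

Write

$$\kappa=\min(h,\,n-q+1)=\min(\lceil\alpha n\rceil,\lfloor\beta n\rfloor+2),$$

and let $R=\max_i\|X_i\|$ for the original sample.

**Proposition 1** *Assume (1).*

*(a) Under any ranking rule, if fewer than $\kappa$ observations are replaced, then $\|\hat\mu\|\le3R$ and $\|\widehat{\mathfrak C}\|\le9R^2$ whenever the estimators are defined.*

*(b) Under ordinal or lowest ranks, replacing $\kappa$ observations can make $\|\hat\mu\|$ and $\|\widehat{\mathfrak C}\|$ arbitrarily large simultaneously.*

*Hence, under ordinal or lowest ranks, every sample has*

$$\varepsilon_n^*(\hat\mu)=\varepsilon_n^*(\widehat{\mathfrak C})=\frac{\min(\lceil\alpha n\rceil,\lfloor\beta n\rfloor+2)}{n}, \tag{4}$$

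*and both asymptotic breakdown points equal $\min(\alpha,\beta)$.*

The idea of (b), proved in the Appendix, is as follows. A remote cluster that is too loose may be trimmed away. One that is too tight may take all the weight, which moves the mean but leaves the covariance small. If its width equals the smallest clean radius, then no outlier has a smaller radius than the best clean point, so that point is retained. An outlier is retained as well, either because it ties for first place or because there are too many outliers to discard.

## 4 Other ranking rules

The contamination just described creates a tie on purpose. For most samples this is only a convenience, and a perturbation removes the dependence on the rule.

**Proposition 2** *Assume (1). Under any ranking rule, (4) holds at every sample whose radii satisfy*

$$r_{(1)}<r_{(q+1)},\qquad\text{and also }\ r_{(1)}<r_{(q)}\ \text{ if } q=h. \tag{5}$$

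If the interdistances $\|X_i-X_j\|$, $i<j$, are distinct, then at most two observations share a radius. Thus $r_{(1)}<r_{(3)}$, and (5) holds.

For highest ranks, and in particular for the hard-rejection weights $\mathbb I\{r_i<r_{(q+1)}\}$, the first condition in (5) says exactly that the estimators exist at the original sample. The second condition matters only when $\lceil\alpha n\rceil+\lfloor\beta n\rfloor=n-1$, and without it (4) can be false.

To see this, take highest ranks, $n=6$, $\alpha=1/2$ and $\beta=1/3$, so that $h=q=\kappa=3$. Let the sample be $u,u,u,v,v,w$, where $u,v,w$ are the vertices of an equilateral triangle of side one. The radii are $0,0,0,1,1,1$, so the estimators exist. Replace any three observations. The clean radii are at most one, so by (3) every point of positive weight has radius at most one.

Suppose two points of positive weight were more than four units apart. Their closed unit balls would be more than two units apart, and would split the sample into two triples. One of these would consist of the clean points. The clean points would then share a radius, zero if they coincide and one otherwise. Of our two points, one clean and one an outlier, the one with the larger radius (either one, if tied) would have rank at least four, and hence weight zero. This contradiction shows that $\|\widehat{\mathfrak C}\|\le16$, so $\varepsilon_6^*(\widehat{\mathfrak C})>\kappa/6$.

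## Appendix

### Proof of Proposition 1

(a) If $k<\kappa$ observations are replaced, then $k<h$, $n-k\ge q$, and $n-k\ge h$ by (2). The $n-k$ clean points are within $2R$ of one another, so their radii are at most $2R$. Hence $r_{(q)}\le2R$.

By (3), a point of positive weight has at least $h>k$ sample points within distance $2R$. One of them is clean, so the point has norm at most $3R$. Therefore, in the contaminated sample,

$$\|\hat\mu\|\le3R,\qquad \|\widehat{\mathfrak C}\|\le\sum_i p_i\|X_i-\hat\mu\|^2\le\sum_i p_i\|X_i\|^2\le9R^2.$$

(b) Let $k=\kappa\ge2$, and fix a unit vector $e$ and a number $m>3R$. Replace $X_1$ by $y=me$ and keep $X_2,\ldots,X_{n-k+1}$. For clean points $x,x'$ and any $a\ge0$,

$$\|x-x'\|\le2R<\|x-y\|\le\|x-(y+ae)\|. \tag{6}$$

The clean points and $y$ already number $n-k+1\ge h$. So the radius of a clean point $x$ is at most $\|x-y\|$, and it is unaffected by further outliers of the form $y+ae$. Let $s$ be the smallest clean radius, and put the last $k-1$ observations at $y+se$.

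*Some clean point has ordinal rank at most $q$.* An open ball of radius $s$ about an outlier contains no clean point, by (6), and it misses $y$ or $y+se$. It therefore contains at most $k-1<h$ points, so no radius in the sample is below $s$. The first clean point of radius $s$ can then be preceded only by $y$, and its rank is at most $2\le q$.

*Some outlier has ordinal rank at most $q$.* If $k=n-q+1$, this holds because only $k-1$ ranks exceed $q$. If $k=h$, all $h$ outliers are within $s$ of $y$, so $y$ has rank one.

Lowest ranks do not exceed ordinal ranks, so under either rule these two points have weight at least $c$, by (3). Their coordinates along $e$ are at most $R$ and at least $m$, respectively, and no sample point has coordinate below $-R$. Hence

$$\langle\hat\mu,e\rangle\ge cm-R,\qquad \langle\widehat{\mathfrak C}e,e\rangle=\sum_i p_i\langle X_i-\hat\mu,e\rangle^2\ge\frac c2\,(m-R)^2. \tag{7}$$

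Both bounds tend to infinity with $m$. ∎

### Proof of Proposition 2

By Proposition 1(a), only the upper bound is needed. Define $k=\kappa$, $y=me$ and $s$ as above, with $m$ large. Indices no longer matter, so we may keep any $n-k$ observations.

Choose $s<\rho<\sigma<s+1$ so that $(s,\sigma]$ contains no distance between two of the $n-k+1$ points already placed. In particular, it contains no clean radius. Put one outlier at $y'=y+\rho e$ and the remaining $k-2$ at $y''=y'+\sigma e$. For (7) to apply, it suffices to find a clean point and an outlier of rank at most $q$.

Suppose $k<h$. Then the clean radii are at most $2R$, so $\rho+\sigma<4R+2$. For large $m$, the radius of an outlier is its distance to its $(h-k)$th nearest clean point. This distance exceeds $2R$ and increases strictly along the ray. Thus the clean points come first, and $y$ has rank $n-k+1=q$.

Suppose $k=h$, and let $t$ be the number of clean points of radius $s$. For large $m$, both $y'$ and $y''$ are farther than $\sigma$ from all clean points. Since $h\ge3$, the radius of $y'$ is $\sigma$, and that of $y''$ is larger. The radius of $y$ is not $\sigma$, because no sample point is at that distance from $y$.

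The smallest outlier radius is therefore attained only once and is at most $\sigma$, so its rank is at most $t+1$. A clean point of radius $s$ also has rank at most $t+1$, because $y$ is the only outlier whose radius can be $s$ or less. It remains to choose the clean points and $e$ so that $t<q$.

If $n=2h-1$, the radii of the $h-1$ clean points are their distances to $y$. By (5) the sample is not constant. Keep two distinct observations among the clean points, and take $e$ parallel to their difference. For large $m$ their distances to $y$ differ, so $t\le h-2<q$.

If $n\ge2h$, the clean radii are computed among the clean points alone, so they are no smaller than in the original sample. Let $T$ be the set of observations with the smallest original radius. By (5), $|T|\le q$. Let $B$ consist of one member of $T$ and its $h-1$ nearest neighbors. Keep all of $B$ and, if $T\not\subset B$, include a member of $T\setminus B$ among those replaced. Then $s$ is the smallest original radius, and the clean points attaining it belong to $T$.

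Consequently $t<q$, unless $|T|=q$, $T\subset B$ and every member of $T$ still has radius $s$. In that event $q\le h$, and (5) excludes $q=h$. So $q=h-1$, which forces $n=2h$, and $B$ is the whole clean set. The single member of $B\setminus T$ is then within $s$ of all $h-1$ members of $T$. Its original radius is thus at most $s$, so it belongs to $T$, a contradiction. ∎
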